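\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\NLL}{\mathrm{NLL}}
\newcommand{\E}{\mathbb E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cV}{\mathcal V}
\newcommand{\dd}{\mathrm d}
\newcommand{\Sfb}{\bm S_{\mathrm{fb}}}

\title{The Optimization Landscape of Toeplitz Covariance Estimation with Few Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum likelihood estimation of a $P\times P$ Toeplitz covariance is a nonconvex problem. Busbib and Wiesel showed that its landscape in the Carath\'eodory parameters is benign in the population setting, and that it stays benign under a condition that needs about $16P^2$ samples. We reduce this requirement to a power of $\log P$. Our main result shows that, for a covariance with bounded condition number, $O(\log^9P)$ samples leave exactly one stationary point outside a set of nearly singular matrices. After diagonal loading at any fixed relative level, there is exactly one stationary point in the entire Toeplitz cone, for every true Toeplitz covariance. This point is consistent in spectral norm once the loading is subtracted. Without loading, the stationary point is unique from $(1/2+o(1))P$ samples for all condition numbers up to $P^{1/9}$, and the constant $1/2$ is optimal over this class. In both cases, gradient descent on the amplitudes and frequencies converges linearly to the global minimizer.
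\end{abstract}

\section{Introduction}

Stationary time series and uniform linear arrays give rise to Toeplitz covariance matrices, and estimating them is a basic step in spectral analysis and adaptive detection \cite{stoica,burg}. A Toeplitz matrix of dimension $P$ has only $2P-1$ real parameters, while a single snapshot has $P$ complex entries. The structure is therefore most valuable when the number of snapshots $M$ is smaller than $P$.

The statistical side of this regime has been studied extensively. Tapered estimators are rate optimal for smooth spectral densities \cite{cai}, and diagonal averaging reaches any fixed accuracy in spectral norm from $O(\log^2P)$ samples \cite{eldar}. Much less is known about the likelihood, which is usually maximized by local methods \cite{burg,atom}. Fuhrmann and Miller \cite{fuhrmann} showed that a positive definite maximizer may fail to exist, and that it exists almost surely when $M\geq P/2$. For general linear covariance models, Zwiernik, Uhler and Richards \cite{zwiernik} studied the region below twice the sample covariance, where the log-likelihood is concave. For real data it contains the truth with high probability when $M/P$ tends to a limit above $6+4\sqrt2$. This region is empty for a singular sample covariance, and the analysis leaves open whether there are stationary points outside it.

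The closest work is that of Busbib and Wiesel \cite{busbib}. They write the covariance as a positive combination of steering vectors and prove that this Carath\'eodory parameterization creates no new stationary points. They also prove that the stationary covariance is unique, and is found by gradient descent (GD), if the sample covariance $\bm S$ and the true covariance $\bm C$ satisfy
\begin{equation}
d:=\|\bm C^{-1/2}(\bm S-\bm C)\bm C^{-1/2}\|_F<1/4 .
\label{eq:old}
\end{equation}
Since $\E d^2=P^2/M$, this takes about $16P^2$ samples, even for white noise, and it never holds when $M<P$. They ask for a description of the stationary points when $\bm S$ is far from $\bm C$. We give one that applies even when $\bm S$ has polylogarithmic rank.

Our proofs borrow several ideas. As in \cite{busbib}, we test the gradient against the difference of two Toeplitz matrices. We control the resulting error with short filters, obtained by selecting a column of a projection matrix. This device comes from the denoising of shift-invariant signals \cite{harchaoui,ostrovskii}. We combine it with the fact that matrices of low displacement rank are Cauchy-like in the Fourier domain \cite{gko}. To bound the bias of the estimate, we linearize the Liouville equation of a finite Blaschke product, an equation familiar from the problem of prescribing critical points \cite{heins,kraus}. Finally, we follow an iteration by induction and resample one observation at a time, in the spirit of leave-one-out analyses \cite{ma}.

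Our contributions are the following:
\begin{itemize}
\item \textbf{A benign landscape from polylogarithmically many samples.}
For condition number $\kappa$, about $\kappa^8\log^9P$ samples guarantee a consistent stationary point, and any other stationary point is nearly singular. Diagonal loading removes all the others. No smoothness, sparsity or frequency separation is assumed.

\item \textbf{A sharp threshold without loading.}
Uniformly over $\kappa\leq P^{1/9}$, the ordinary likelihood has a single stationary point with high probability once $M\geq(1/2+\eta)P$, for any fixed $\eta>0$. If $M\leq(1/2-\eta)P$, it is unbounded with high probability for some covariance in this class.

\item \textbf{Convergence of gradient descent.}
In both settings, the algorithm of \cite{busbib} converges linearly to the global minimizer with any number $K\geq P$ of atoms.
\end{itemize}

\subsection*{Notation}

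Vectors and matrices are bold. Throughout, $P\geq3$, $n=P-1$, and coordinates are indexed by the integer interval $[0,n]$. The Euclidean, spectral and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\langle\bm A,\bm B\rangle=\re\tr(\bm A^H\bm B)$. A bar denotes entrywise conjugation. The matrix $\bm J$ reverses the coordinates, and $\bm P_I$ is the coordinate projection onto $I$. We write $x\lesssim y$ or $x=O(y)$ for a bound up to an absolute constant. By Bernstein's inequality, a trigonometric polynomial $f$ of degree less than $P$ satisfies
\begin{equation}
\sup_\omega|f(\omega)|\leq2\max_{\omega\in\Omega}|f(\omega)|,\qquad\Omega=\{2\pi j/(8P):0\leq j<8P\}.
\label{eq:grid}
\end{equation}

\section{Problem Formulation}

\subsection{Statistical Model and Maximum Likelihood}

Let $\bm x_1,\ldots,\bm x_M\in\mathbb C^P$ be independent, zero-mean, proper complex Gaussian vectors with a Toeplitz covariance $\bm C\succeq0$, and let $\bm S=M^{-1}\sum_m\bm x_m\bm x_m^H$. Denote the cone of positive definite Hermitian Toeplitz matrices by $\cT$. For a nonrandom loading level $\gamma\geq0$, put $\bm S_\gamma=\bm S+\gamma\bm I$, $\bm C_\gamma=\bm C+\gamma\bm I$, and
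\begin{equation}
\NLL_\gamma(\bm T)=\tr(\bm S_\gamma\bm T^{-1})+\log\det\bm T,\qquad\bm T\in\cT .
\end{equation}
For $\gamma=0$ this is the usual negative log-likelihood (NLL). Taking $\gamma>0$ is the diagonal loading of adaptive array processing \cite{carlson}. The population minimizer is then $\bm C_\gamma$, so the loading can be subtracted from the final estimate.

The derivative of $\NLL_\gamma$ in a Hermitian Toeplitz direction $\bm\Delta$ is $\tr(\bm E(\bm T)\bm\Delta)$, where
\begin{equation}
\bm E(\bm T)=\bm T^{-1}(\bm T-\bm S_\gamma)\bm T^{-1}.
\end{equation}
Thus $\bm T$ is stationary exactly when the sum along every diagonal of $\bm E(\bm T)$ is zero. Every $\bm T\in\cT$ satisfies $\bm J\overline{\bm T}\bm J=\bm T$, and so does its inverse. Hence $\tr(\bm S\bm T^{-1})$ is unchanged if $\bm S$ is replaced by the forward-backward average \cite{nitzberg}
\begin{equation}
\Sfb=\tfrac12(\bm S+\bm J\overline{\bm S}\bm J)\succeq0 .
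\end{equation}

\subsection{Carath\'eodory Parameterization}\label{sec:param}

Let $\bm v(\omega)=(1,e^{i\omega},\ldots,e^{in\omega})^T$ and $K\geq P$. The model of \cite{busbib} has parameters $\bm\theta=(\hat{\bm a},\bm\omega)\in\mathbb R^{2K}$, with
\begin{equation}
\hat{\bm C}(\bm\theta)=\sum_{k=1}^Ka_k\bm v(\omega_k)\bm v(\omega_k)^H,\qquad a_k=\log(1+e^{\hat a_k}),\qquad\mathcal L(\bm\theta)=\NLL_\gamma(\hat{\bm C}(\bm\theta)).
\end{equation}
We set $\mathcal L=+\infty$ where $\hat{\bm C}$ is singular. It is proved in \cite[Secs.~III--IV]{busbib}, for any sample covariance, that $\hat{\bm C}(\bm\theta)\succ0$ and $\nabla\mathcal L(\bm\theta)=\bm0$ make $\hat{\bm C}(\bm\theta)$ stationary over $\cT$. It therefore suffices to study stationary points in $\cT$.

\subsection{Limitations of the Unloaded Likelihood}

The NLL is unbounded below whenever the data lie in the range of a singular positive semidefinite Toeplitz matrix \cite{fuhrmann}. The next result shows when this is likely. We write $\bm e_j$ for the coordinate vectors.

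\begin{proposition}\label{prop:unbounded}
Let $\bm C=\bm I-(1-\lambda)(\bm e_0\bm e_n^H+\bm e_n\bm e_0^H)$ with $0<\lambda\leq1$, and let $P\geq2M+4$. Then $\inf_\cT\NLL_0=-\infty$, except on an event of probability $O\bigl(\lambda M\log P/(P-2M-3)\bigr)$.
\end{proposition}

\begin{proof}
The vector $\bm q_0=(\bm e_0+\bm e_n)/\sqrt2$ is an eigenvector of $\bm C$ with eigenvalue $\lambda$. Choose an orthonormal basis $\bm f_1,\ldots,\bm f_{P-2}$ of the vectors supported in $[1,n-1]$, with $\bm J\overline{\bm f_j}=\bm f_j$. We look for $\bm g=\sum_j\alpha_j\bm f_j$, with real coefficients, such that $\bm q=\bm q_0+\bm g$ is orthogonal to all samples. This is a system $\bm G\bm\alpha=\sqrt\lambda\,\bm h$, where $\bm G\in\mathbb R^{2M\times(P-2)}$ and $\bm h\in\mathbb R^{2M}$ have independent standard normal entries. Its minimum-norm solution has a rotation invariant law, and the mean of the inverse Wishart distribution gives $\E\|\bm\alpha\|^2=2\lambda M/(P-2M-3)$.

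Given $\|\bm\alpha\|$, each $\bm g^H\bm v(\omega)$ is sub-Gaussian with parameter $O(\|\bm\alpha\|)$. By \eqref{eq:grid}, $\E\sup_\omega|\bm g^H\bm v(\omega)|^2\lesssim\log P\;\E\|\bm\alpha\|^2$. By Markov's inequality, the supremum is below $\sqrt2$ with the stated probability. In that case the real function
\[
e^{-in\omega/2}\bm q^H\bm v(\omega)=\sqrt2\cos(n\omega/2)+e^{-in\omega/2}\bm g^H\bm v(\omega)
\]
alternates in sign at the points $2\pi j/n$, $0\leq j\leq n$. It therefore has $n$ distinct zeros $\omega_j\in(0,2\pi)$. The Toeplitz matrix $\bm T_0=\sum_j\bm v(\omega_j)\bm v(\omega_j)^H$ has range $\bm q^\perp$, which contains the data. So $\NLL_0(\bm T_0+t\bm I)\to-\infty$ as $t\downarrow0$.
\end{proof}

For white noise ($\lambda=1$), the unloaded problem thus has no minimizer, with high probability, when $M=o(P/\log P)$. A result for fewer samples must either exclude nearly singular matrices or modify the objective. The next section treats both options.

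\section{Benign Landscape with Few Samples}

Fix $\delta\in(0,1)$ and $\kappa\geq1$, and put $L=\log(PM/\delta)$. For absolute constants $c_0,c_1\geq1$ we assume
\begin{equation}
M\geq c_0\kappa^8L^9,\qquad\text{and we write}\qquad\varepsilon=\frac{c_1\kappa^3L^{9/2}}{\sqrt M}.
\label{eq:M}
\end{equation}
The constant $c_0$ is chosen last, and is large enough that $\varepsilon\leq1/(16\kappa)$.

\begin{theorem}\label{thm:main}
Suppose that $\bm C_\gamma\succ0$ has condition number at most $\kappa$ and that \eqref{eq:M} holds. With probability at least $1-\delta$, the function $\NLL_\gamma$ has a stationary point $\bm T_*\in\cT$ with the following properties.
\begin{enumerate}
\item[(a)] $\|\bm C_\gamma^{-1/2}(\bm T_*-\bm C_\gamma)\bm C_\gamma^{-1/2}\|_2\leq c_1\kappa L/\sqrt M$.
\item[(b)] In the set $\{\bm T\in\cT:\bm T\succeq\varepsilon\bm C_\gamma\}$, it is the only stationary point and the only minimizer.
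\item[(c)] If $\Sfb+\gamma\bm I\succeq\varepsilon\bm C_\gamma$, it is the only stationary point and the only minimizer in all of $\cT$.
\end{enumerate}
\end{theorem}

The proof measures the noise against windowed steering vectors. Let $\cA$ be the set of unit vectors $|I|^{-1/2}\bm P_I\bm v(\omega)$, where $I\subseteq[0,n]$ is a nonempty interval and $\omega\in\mathbb R$. Define
\[
\|\bm y\|_\cA=\sup_{\bm w\in\cA}|\bm w^H\bm y|,\qquad\|\bm E\|_\cA=\sup_{\bm w,\bm w'\in\cA}|\bm w^H\bm E\bm w'| .
\]
For a Hermitian matrix $\bm\Delta$ with eigenvalues $\lambda_i$, let $r(\bm\Delta)=\sum_i\min(1,\lambda_i^2)$. We need two lemmas, proved in Appendices~\ref{app:curv} and~\ref{app:root}. The first is deterministic and needs no upper bound on $\bm T$.

\begin{lemma}\label{lem:curv}
Let $\bm T,\bm T_*\in\cT$ with $\bm T_*\preceq2\bm I$, and let $\bm E$ be a $P\times P$ matrix with zero diagonal sums. Then
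\[
\bigl|\tr\bigl((\bm T_*\bm T^{-1}\bm T_*-\bm T_*)\bm E\bigr)\bigr|\lesssim\log^3P\,\bigl(1+\|\bm T^{-1}\|_2\bigr)\,r(\bm T-\bm T_*)\,\|\bm E\|_\cA .
\]
\end{lemma}

\begin{lemma}\label{lem:root}
Suppose that $\kappa^{-1}\bm I\preceq\bm C_\gamma\preceq\bm I$ and that \eqref{eq:M} holds. With probability at least $1-\delta$, there is a stationary point $\bm T_*\in\cT$ of $\NLL_\gamma$ with
\[
\|\bm C_\gamma^{-1/2}(\bm T_*-\bm C_\gamma)\bm C_\gamma^{-1/2}\|_2\lesssim\frac{\kappa L}{\sqrt M},\qquad\|\bm E(\bm T_*)\|_\cA\lesssim\frac{\kappa^2L^{3/2}}{\sqrt M}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The plan is to show that the NLL increases along the segments that leave $\bm T_*$. Rescale so that $\|\bm C_\gamma\|_2=1$ and take $\bm T_*$ from Lemma~\ref{lem:root}. This gives (a), and in particular $\frac12\bm C_\gamma\preceq\bm T_*\preceq2\bm C_\gamma$. For $\bm T\in\cT$, set
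\[
\tilde{\bm T}=\bm T_*^{-1/2}\bm T\bm T_*^{-1/2},\qquad\tilde{\bm S}=\bm T_*^{-1/2}(\Sfb+\gamma\bm I)\bm T_*^{-1/2}\succeq0,\qquad\bm D=\tilde{\bm T}^{-1}-\bm I\succ-\bm I .
\]
Let $t_0=\lambda_{\min}(\tilde{\bm T})$. The derivative of the NLL at $\bm T$ in the direction $\bm T-\bm T_*$ is
\begin{equation}
\Lambda(\bm T):=\tr\bigl(\bm E(\bm T)(\bm T-\bm T_*)\bigr)=\tr(\bm D^2\tilde{\bm S})+\tr\bigl(\bm D(\tilde{\bm S}-\bm I)\bigr).
\label{eq:Lambda}
\end{equation}

\emph{Step 1: a uniform bound on the noise.}
For $0\leq\theta\leq1/2$, let $\bm T_\theta=\theta\bm T_*+(1-\theta)\bm T\in\cT$ and $\bm D_\theta=\bm D(\bm I+\theta\bm D)^{-1}$. Then $\bm T_*^{1/2}\bm T_\theta^{-1}\bm T_*^{1/2}-\bm I=(1-\theta)\bm D_\theta$, so
\[
(1-\theta)\tr\bigl(\bm D_\theta(\tilde{\bm S}-\bm I)\bigr)=\tr\bigl((\bm T_\theta^{-1}-\bm T_*^{-1})(\bm S_\gamma-\bm T_*)\bigr)=-\tr\bigl((\bm T_*\bm T_\theta^{-1}\bm T_*-\bm T_*)\bm E(\bm T_*)\bigr).
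\]
We have $\|\bm T_\theta^{-1}\|_2\leq4\kappa/(\theta+t_0)$. The singular values of $\bm T_\theta-\bm T_*$ are at most twice those of $\tilde{\bm T}-\bm I$, and $\min(1,|t-1|)\leq2\min(1,|1/t-1|)$ for $t>0$. Hence $r(\bm T_\theta-\bm T_*)\leq16\,r(\bm D)$. For $c_1$ large enough, the two lemmas give
\begin{equation}
\bigl|\tr\bigl(\bm D_\theta(\tilde{\bm S}-\bm I)\bigr)\bigr|\leq\frac{\varepsilon}{400}\Bigl(1+\frac1{\theta+t_0}\Bigr)r(\bm D).
\label{eq:noise}
\end{equation}

\emph{Step 2: the quadratic term is large.}
An eigenvalue $x>-1$ of $\bm D$ corresponds to the eigenvalue $2x^2/((2+x)(4+x))$ of $\bm D_{1/4}-\bm D_{1/2}$. This number lies between $\frac2{15}\min(1,x^2)$ and $x^2$. Using $\tilde{\bm S}\succeq0$ and \eqref{eq:noise}, we obtain for every $\bm T\in\cT$
\begin{equation}
\tr(\bm D^2\tilde{\bm S})\geq\tr\bigl((\bm D_{1/4}-\bm D_{1/2})\tilde{\bm S}\bigr)\geq\Bigl(\frac2{15}-\frac{8\varepsilon}{400}\Bigr)r(\bm D)\geq\frac{r(\bm D)}{10}.
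\label{eq:quad}
\end{equation}

\emph{Step 3: the outward derivative is positive.}
We claim that, in the situations of (b) and (c),
\begin{equation}
\Lambda(\bm T)\geq r(\bm D)/40 .
\label{eq:mono}
\end{equation}
In (b) we have $t_0\geq\varepsilon/2$. The claim follows from \eqref{eq:Lambda}, \eqref{eq:quad}, and \eqref{eq:noise} with $\theta=0$.

In (c) we have $\tilde{\bm S}\succeq\frac\varepsilon2\bm I$, and we take $\theta=\varepsilon/8$. The matrix $\bm D-\bm D_\theta=\theta\bm D^2(\bm I+\theta\bm D)^{-1}$ lies between $\bm0$ and $\frac\varepsilon4\bm D^2$. Therefore
\[
\tr\bigl((\bm D-\bm D_\theta)(\tilde{\bm S}-\bm I)\bigr)\geq-\tfrac\varepsilon4\tr(\bm D^2)\geq-\tfrac12\tr(\bm D^2\tilde{\bm S}).
\]
It follows that
\[
\Lambda(\bm T)\geq\tfrac12\tr(\bm D^2\tilde{\bm S})+\tr\bigl(\bm D_\theta(\tilde{\bm S}-\bm I)\bigr)\geq\Bigl(\frac1{20}-\frac{\varepsilon+8}{400}\Bigr)r(\bm D),
\]
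which proves the claim.

In both cases \eqref{eq:mono} holds on a convex set containing $\bm T_*$, and $r(\bm D)>0$ for $\bm T\neq\bm T_*$. No other point of the set is stationary, and the NLL strictly increases along the segment from $\bm T_*$ to any such point.
\end{proof}

The hypothesis in (c) is only a lower bound, by a multiple of $\bm C_\gamma$ that tends to zero as $M$ grows. Unlike \eqref{eq:old}, it does not ask the sample covariance to approximate the truth in the Frobenius or the spectral norm.

\section{Maximum Likelihood via Gradient Descent}

By GD we mean Algorithm~1 of \cite{busbib}, applied to $\bm S_\gamma$ and run with no limit on iterations or backtracking steps. It starts from equal amplitudes on a uniform frequency grid. It moves along $-\nabla\mathcal L$, with a fixed positive scaling for each of the two parameter blocks, and selects the step by Armijo backtracking. We use the following facts from \cite[Lemma~3 and Step~2 of its proof]{busbib}, which hold when the data matrix is positive definite. The covariance iterates stay in a compact subset of $\cT$, and all their limit points are stationary. Moreover, each iteration lowers $\mathcal L$ by at least a fixed positive multiple of $\|\nabla\mathcal L\|^2$.

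\begin{theorem}\label{thm:gd}
Assume \eqref{eq:M} and one of the following:
\begin{enumerate}
\item[(i)] $\gamma>0$, $\bm C\succeq0$ is any Toeplitz matrix, and $\kappa=1+\|\bm C\|_2/\gamma$;
\item[(ii)] $\gamma=0$, $\bm C\in\cT$ has condition number at most $\kappa$, and $M\geq(\frac12+6\sqrt\varepsilon)P$.
\end{enumerate}
With probability at least $1-2\delta$, the function $\NLL_\gamma$ has exactly one stationary point $\bm T_*$ in $\cT$. It is the global minimizer and satisfies Theorem~\ref{thm:main}(a). On the same event, for every $K\geq P$, each stationary point of $\mathcal L$ with a positive definite covariance gives $\bm T_*$, and the covariance iterates of GD converge linearly to $\bm T_*$.
\end{theorem}

\begin{proof}
We verify the hypothesis of Theorem~\ref{thm:main}(c). In case (i), $\bm C_\gamma$ has condition number at most $\kappa$, and $\gamma\bm I\succeq\kappa^{-1}\bm C_\gamma\succeq\varepsilon\bm C_\gamma$.

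In case (ii), take a unitary $\bm Q$ with $\bm J\overline{\bm Q}=\bm Q$. Then $\bm Q^H\bm C\bm Q$ is real and $\bm Q^H\Sfb\bm Q=\re(\bm Q^H\bm S\bm Q)$. The latter is the sample covariance of the real and imaginary parts of $\sqrt2\,\bm Q^H\bm x_m$. These are $2M$ independent real Gaussian vectors with covariance $\bm Q^H\bm C\bm Q$. The smallest singular value of a $2M\times P$ standard Gaussian matrix is at least $\sqrt{2M}-\sqrt P-t$ with probability at least $1-e^{-t^2/2}$ \cite[Theorem~II.13]{davidson}. Since $\sqrt\varepsilon\leq1/4$, we have $(1-2\sqrt\varepsilon)^{-2}\leq1+12\sqrt\varepsilon\leq2M/P$. With $t=\sqrt{2L}$ we get, with probability at least $1-\delta$,
\[
\lambda_{\min}\bigl(\bm C^{-1/2}\Sfb\bm C^{-1/2}\bigr)^{1/2}\geq1-\sqrt{P/(2M)}-\sqrt{L/M}\geq\sqrt\varepsilon .
\]

Theorem~\ref{thm:main} and Section~\ref{sec:param} now give the claims about stationary points. GD is unchanged if $\bm S_\gamma$ is replaced by $\Sfb+\gamma\bm I\succ0$. The facts quoted above therefore show that its covariance iterates converge to $\bm T_*$.

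For the rate, let $p(\omega)=\bm v(\omega)^H\bm E(\hat{\bm C})\bm v(\omega)$. Its coefficients are the diagonal sums of $\bm E(\hat{\bm C})$, and we write $\|p\|$ for their Euclidean norm. The chain rule gives
\[
\|\nabla\mathcal L\|^2=\sum_k(1-e^{-a_k})^2p(\omega_k)^2+a_k^2\,p'(\omega_k)^2 .
\]
This quadratic form in $p$ is positive definite whenever $\bm a\geq\bm0$ and $\hat{\bm C}\succ0$. Indeed, as in \cite{busbib}, a null vector would be a trigonometric polynomial of degree at most $n$ with $P$ distinct double zeros. The pairs $(\bm a,\bm\omega\bmod2\pi)$, $\bm a\geq\bm0$, whose covariance lies in a given compact subset of $\cT$ form a compact set. Along the iterates we thus have
\[
\|\nabla\mathcal L\|^2\geq b_1\|p\|^2\geq b_2\|\hat{\bm C}-\bm T_*\|_F^2\geq b_3\bigl(\mathcal L-\NLL_\gamma(\bm T_*)\bigr),
\]
with positive constants $b_j$ that depend on the data and on $K$. The second inequality follows from \eqref{eq:mono} and $\Lambda(\hat{\bm C})\leq\|p\|\,\|\hat{\bm C}-\bm T_*\|_F$. The third follows from Taylor's theorem at $\bm T_*$. The guaranteed decrease per iteration now makes the NLL gap decay geometrically, and with it $\|\nabla\mathcal L\|$ and $\|\hat{\bm C}-\bm T_*\|_F$.
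\end{proof}

To read the theorem asymptotically, take $\delta=1/P$. If $\gamma$ is a fixed fraction of $\|\bm C\|_2$, case (i) needs $M=O(\log^9P)$, and $\bm T_*-\gamma\bm I$ estimates $\bm C$ with spectral error $O(\|\bm C\|_2L/\sqrt M)$. The sample size remains polylogarithmic for a vanishing loading such as $\gamma=\|\bm C\|_2/\log P$.

For case (ii), fix $\eta\in(0,1/2)$ and let $P\to\infty$. If $\kappa\leq P^{1/9}$ and $M\geq(1/2+\eta)P$, then \eqref{eq:M} eventually holds and $\varepsilon\to0$, so the theorem applies. Conversely, let $M\leq(1/2-\eta)P$ and take $\lambda=1/\log^2P$ in Proposition~\ref{prop:unbounded}. This covariance has condition number at most $2\log^2P$, and with probability tending to one there is no maximum likelihood estimate. Over this class, the threshold for a benign landscape is therefore $M\sim P/2$, which matches the existence bound of \cite{fuhrmann}.

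\section{Discussion and Future Work}

For well-conditioned Toeplitz covariances, the obstacle to a benign landscape with few samples lies entirely among the nearly singular matrices. A small loading removes it after polylogarithmically many samples. The data alone remove it after slightly more than $P/2$ samples.

These results are aimed at large $P$. We have not evaluated the constants, and we do not expect the exponents in \eqref{eq:M} to be optimal. Condition \eqref{eq:old} does not involve $\kappa$, so without loading it covers very ill-conditioned cases that our bounds do not. The constant $1/2$ is optimal over a class of covariances, and the threshold for a single covariance such as white noise may be smaller. It also remains open to make the linear rate explicit in $P$ and $K$.

\appendices

\section{Auxiliary Lemmas}

Let $\bm p(z)=(1,z,\ldots,z^n)^T$. We use the Christoffel--Darboux and Bernstein--Szeg\H{o} formulas \cite[Chs.~1--2]{simon} in the following form. For each $\bm T\in\cT$ there is a polynomial $a$ of degree at most $n$, with no zeros in $|z|\leq1$, such that $a$ and $b(z)=z^P\overline{a(1/\bar z)}$ satisfy
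\begin{align}
(1-z\bar w)\,\bm p(w)^H\bm T^{-1}\bm p(z)&=a(z)\overline{a(w)}-b(z)\overline{b(w)},\label{eq:CD}\\
\bm T&=\frac1{2\pi}\int_0^{2\pi}\frac{\bm v(\omega)\bm v(\omega)^H}{|a(e^{i\omega})|^2}\,d\omega .\label{eq:BS}
\end{align}

We pad matrices with zeros and view them as operators on $\ell^2(\mathbb Z)$, with bilateral shift $\bm Z$. The \emph{displacement rank} of $\bm N$ is the rank of $\bm N\bm Z-\bm Z\bm N$. It is subadditive under sums and products. It is at most $4$ for a $P\times P$ Toeplitz matrix, whose commutator is supported on two rows and two columns. It is at most $2$ for $\bm T^{-1}$, by comparing coefficients in \eqref{eq:CD}. A \emph{filter} is a finitely supported sequence $\phi$, and $\bm L_\phi$ is the convolution operator with entries $\phi(s-t)$. We write $\widehat G(\omega,\omega')=\sum_{s,t}G_{st}e^{-is\omega+it\omega'}$.

\begin{lemma}\label{lem:disp}
Let $\bm N$ be a $P\times P$ matrix of displacement rank at most $14$. For all filters $\phi,\phi'$ and every finitely supported matrix $\bm G$,
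\[
|\tr(\bm L_{\phi'}^H\bm N\bm L_\phi\bm G)|\lesssim\log P\,\|\bm N\|_2\|\phi\|\|\phi'\|\sup|\widehat G| .
\]
\end{lemma}

\begin{proof}
Under the Fourier transform, $\bm N$ becomes the integral operator on the circle with kernel $\widehat N$. Convolutions become multiplications, and $\bm Z$ becomes multiplication by $e^{-i\omega}$. By Parseval's identity, it suffices to show that the kernel $|\widehat N|$ has $L^2$ operator norm $O(\log P\,\|\bm N\|_2)$.

Since $|\widehat N|\leq P\|\bm N\|_2$, the part where $\omega$ and $\omega'$ are within distance $1/P$ has norm $O(\|\bm N\|_2)$. Consider next the part where their distance lies in $(h/2,h]$, with $h=\pi2^{-j}$. Cover it by squares $U\times U$, where $U$ runs over the half-open arcs of length $2h$ that start at multiples of $h$. Subtracting a scalar from $\bm Z$ does not change the commutator. Hence the compression of $\bm N\bm Z-\bm Z\bm N$ to $L^2(U)$ has norm at most $2h\|\bm N\|_2$. Its rank is at most $14$, so its Hilbert--Schmidt norm is $O(h\|\bm N\|_2)$. Its kernel is $(e^{-i\omega'}-e^{-i\omega})\widehat N(\omega,\omega')$.

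The part of $|\widehat N|$ under consideration therefore has Hilbert--Schmidt norm $O(\|\bm N\|_2)$ on each square. Every point lies in two arcs, so this part has operator norm $O(\|\bm N\|_2)$. Summing over $O(\log P)$ values of $h$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:dyadic}
Let $\bm\Delta,\bm\Delta'$ be Hermitian Toeplitz and let $\bm T\in\cT$. For every vector $\bm y$ and matrix $\bm E$,
\[
\|\bm\Delta\bm y\|\lesssim\sqrt{\log P}\,\|\bm\Delta\|_F\|\bm y\|_\cA,\qquad|\tr(\bm\Delta'\bm T^{-1}\bm\Delta\bm E)|\lesssim\log^2P\,\|\bm T^{-1}\|_2\|\bm\Delta\|_F\|\bm\Delta'\|_F\|\bm E\|_\cA .
\]
\end{lemma}

\begin{proof}
Group the lags $\ell$ of $\bm\Delta$ by sign and by the dyadic range $[m,2m)$ that contains $P-|\ell|$. The lags in one group form a filter $\phi_j$. Each occurs at least $m$ times in $\bm\Delta$, and together they occupy an interval $I_j$ of at most $2m$ columns. By Cauchy--Schwarz,
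\[
\bm\Delta=\sum_j\bm P_{[0,n]}\bm L_{\phi_j}\bm P_{I_j},\qquad\sum_j|I_j|^{1/2}\|\phi_j\|\lesssim\sqrt{\log P}\,\|\bm\Delta\|_F .
\]
Parseval's identity gives $\|\bm L_\phi\bm P_I\bm y\|\leq|I|^{1/2}\|\phi\|\|\bm y\|_\cA$, which proves the first bound. For the second, insert this decomposition for $\bm\Delta$ and the adjoint decomposition for $\bm\Delta'$. Then apply Lemma~\ref{lem:disp} to each term, with $\bm N=\bm T^{-1}$ and $\bm G=\bm P_I\bm E\bm P_{I'}$.
\end{proof}

The next lemma bounds, in spectral norm, the projection onto Toeplitz matrices in the Fisher metric. A bound through the Frobenius norm would lose a factor $\sqrt P$.

\begin{lemma}\label{lem:proj}
Let $\bm T\in\cT$ with $\kappa^{-1}\bm I\preceq\bm T\preceq\bm I$. Let $\Pi$ be the orthogonal projection of the Hermitian matrices onto
$\cV=\{\bm T^{-1/2}\bm\Delta\bm T^{-1/2}:\bm\Delta\text{ Hermitian Toeplitz}\}$. Then $\|\Pi\bm W\|_2\lesssim\kappa^3\log^{3/2}(\kappa P)\|\bm W\|_2$.
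\end{lemma}

\begin{proof}
Assume $\|\bm W\|_2=1$ and write $\bm\Gamma=\Pi\bm W=\bm T^{-1/2}\bm\Delta\bm T^{-1/2}$. For $|z|\leq1$, put $\bm w=\bm T^{-1/2}\bm p(z)$ and $\tilde{\bm w}=\bm T^{-1/2}\bm J\overline{\bm p(z)}$, and define
\[
k(z)=\|\bm w\|^2=\|\tilde{\bm w}\|^2,\qquad h(z)=\tilde{\bm w}^H\bm w .
\]
Then $|h|\leq k$ and $1\leq\|\bm p(z)\|^2\leq k\leq\kappa P$, and $h=z^nk$ on the unit circle. Taking $w=z$ and $w\to1/\bar z$ in \eqref{eq:CD} gives
\begin{equation}
(1-|z|^2)k=|a|^2-|b|^2,\qquad h=ab'-a'b .
\label{eq:kh}
\end{equation}
A dot denotes the derivative along $\bm T+t\bm\Delta$ at $t=0$, so $\dot k=-\bm w^H\bm\Gamma\bm w$ and $\dot h=-\tilde{\bm w}^H\bm\Gamma\bm w$. The matrix $\bm p(z)\bm p(z)^T\bm J$ is Toeplitz. Hence $\bm w\tilde{\bm w}^H\in\cV+i\cV$, and
\begin{equation}
\dot h=-\tilde{\bm w}^H\bm W\bm w,\qquad|\dot h|\leq k .
\label{eq:hdot}
\end{equation}

\emph{Step 1: a maximum principle bounds $\dot k$.}
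Let $\mathcal D=(1-|z|^2)^2\partial_z\partial_{\bar z}$, $\nu=|h|/k$ and $u=\dot k/k$. From \eqref{eq:kh} we obtain the Liouville equation $\mathcal D\log k=1-\nu^2$ in the open disk. Differentiating it in $t$ and using \eqref{eq:hdot} gives
\[
\mathcal Du=2\nu^2u-2\re(\bar h\dot h)/k^2\geq2\nu^2u-2\nu .
\]
Let $\beta=\sqrt{1+2\log(\kappa P)}$, and consider a maximizer of $u+\beta^{-1}\log k$ over the closed disk. If it is interior, then $0\geq(2u-\beta^{-1})\nu^2-2\nu+\beta^{-1}$ there. This forces $\nu>0$ and $2u-\beta^{-1}\leq2/\nu-1/(\beta\nu^2)\leq\beta$. If it lies on the circle, then $|u|=|\dot h|/k\leq1$ there. In either case $u\leq(\beta+\beta^{-1})/2$ at the maximizer. Hence $u\leq(\beta+\beta^{-1})/2+\beta^{-1}\log(\kappa P)=\beta$ everywhere. Applying this to $-\bm W$ as well yields
\begin{equation}
|\dot k|\leq\beta k .
\label{eq:kdot}
\end{equation}

\emph{Step 2: $\bm T$ can be recovered from $k$ and $h$.}
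Fix a unit vector $\bm q$. Put $q(z)=\bm q^H\bm p(z)$ and $Q(z)=z^nq(z)\overline{q(1/\bar z)}$. Let $[f]_s$ be the mean of $f$ over the circle $|z|^2=s$, and define
\[
g(s)=\bigl[Q\bar h/k^2\bigr]_s,\qquad\phi(s)=\bigl[zQ\bar b/(ak)\bigr]_s .
\]
Both are smooth on $(0,1]$. By \eqref{eq:kh},
\[
\partial_{\bar z}\frac{Q\bar b}{a(|a|^2-|b|^2)}=\frac{Q\bar h}{(1-|z|^2)^2k^2}.
\]
Stokes' theorem gives $\int_0^sg(x)(1-x)^{-2}dx=\phi(s)/(1-s)$ for $s<1$. Thus $g=\phi+(1-s)\phi'$. It follows that $g(1)=\phi(1)$, that $g'(1)=0$, and that
\[
\int_0^1\frac{g(1)-g(s)}{(1-s)^2}\,ds=\phi'(1)-g(1).
\]
On the unit circle, $zQ\bar b/(ak)=|q|^2/k$. There, the radial derivatives of $\log|Q|$ (away from its zeros) and of $\log k$ both equal $n$, because $|Q|$ and $k$ satisfy $f(1/\bar z)=|z|^{-2n}f(z)$. By \eqref{eq:kh}, the radial derivative of $\log|b/a|$ is $k/|a|^2$. Using \eqref{eq:BS},
\[
2\re\phi'(1)=\Bigl[\frac{|q|^2}k\Bigl(1+\frac k{|a|^2}\Bigr)\Bigr]_1=g(1)+\bm q^H\bm T\bm q .
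\]
We conclude that
\begin{equation}
\bm q^H\bm T\bm q=g(1)+2\re\int_0^1\frac{g(1)-g(s)}{(1-s)^2}\,ds .
\label{eq:inv}
\end{equation}

\emph{Step 3: differentiating the formula.}
Both \eqref{eq:inv} and $g'(1)=0$ hold for every matrix in $\cT$, and $g$ is jointly smooth in $(s,t)$ near $s=1$. We may therefore differentiate under the integral. This gives \eqref{eq:inv} with $(\bm\Delta,\dot g)$ in place of $(\bm T,g)$, as well as $\dot g'(1)=0$. Here
\[
\dot g(s)=\bigl[Q\bigl(\overline{\dot h}/k^2-2\bar h\dot k/k^3\bigr)\bigr]_s .
\]
We have $[|Q|]_s\leq1$ and $k\geq\sum_{j=0}^ns^j$. So \eqref{eq:hdot} and \eqref{eq:kdot} imply $|\dot g(s)|\lesssim\beta\max(1-s,1/P)$. The term $\dot g(1)$ and the range $1-s\geq1/P$ thus contribute $O(\beta\log P)$.

Now let $1-s\leq1/P$, so that $k\gtrsim P$. For $j\leq2$, the $j$-th derivatives of $\bm w$ and $\tilde{\bm w}$ in $s$ have norm $O((\sqrt\kappa P)^j\sqrt k)$. Also $[|\partial_s^jQ|]_s\lesssim P^j$, by Cauchy--Schwarz and Parseval. Expressing $\dot h$ and $\dot k$ through $\bm\Gamma$, the product rule gives $|\dot g''(s)|\lesssim\kappa P\|\bm\Gamma\|_2$. This range therefore contributes at most a constant times
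\[
\int_0^\infty\min\Bigl(\frac\beta{Px^2},\,\kappa P\|\bm\Gamma\|_2\Bigr)dx=2\sqrt{\kappa\beta\|\bm\Gamma\|_2}.
\]
Since $\bm q$ was arbitrary, $\|\bm\Gamma\|_2\leq\kappa\|\bm\Delta\|_2\lesssim\kappa\beta\log P+\sqrt{\kappa^3\beta\|\bm\Gamma\|_2}$. Hence $\|\bm\Gamma\|_2\lesssim\beta(\kappa\log P+\kappa^3)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:curv}}\label{app:curv}

Write $\bm\Delta=\bm T-\bm T_*=(d_{s-t})$, $r=r(\bm\Delta)$, $\mu=1+\|\bm T^{-1}\|_2$, and
\begin{equation}
\bm F=\bm T_*\bm T^{-1}\bm T_*-\bm T_*=-\bm T_*\bm T^{-1}\bm\Delta=-\bm\Delta+\bm\Delta\bm T^{-1}\bm\Delta .
\label{eq:F}
\end{equation}
For $1\leq m\leq(P+1)/2$, let $I_m=[m-1,P-m]$.

\emph{Step 1: two small filters at each scale.}
Split $\bm\Delta=\bm\Delta_1+\bm\Delta_2$ spectrally, with $\bm\Delta_1$ carrying the eigenvalues of modulus above $1$. Then $\operatorname{rank}\bm\Delta_1+\|\bm\Delta_2\|_F^2=r$. Consider the two $P\times m$ matrices formed by the first and by the last $m$ columns of $\bm\Delta_1$. Let $\bm O$ be the orthogonal projection of $\mathbb C^m$ onto their common kernel.

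Let $\tilde{\bm\Delta}=(d_{s-t})$, with $s\in[m-P,n]$ and $t\in[0,m-1]$. Its rows with $s\geq0$ form the first $m$ columns of $\bm\Delta$, and its rows with $s<m$ form the last $m$ columns. Hence $\|\bm I-\bm O\|_F^2+\|\tilde{\bm\Delta}\bm O\|_F^2\leq2r$, and some column $j$ contributes at most $2r/m$ to this sum. Define $\phi(\ell)=(\bm I-\bm O)_{j+\ell,j}$ and $\chi(\ell)=(\tilde{\bm\Delta}\bm O)_{j+\ell,j}$, with value zero when the row index is out of range. Then
\begin{equation}
\|\phi\|^2+\|\chi\|^2\leq2r/m .
\label{eq:filters}
\end{equation}
Put $\bm R=\bm L_\phi\bm P_{I_m}$, $\bm V=\bm P_{I_m}-\bm R$ and $\bm Q=\bm P_{[0,n]}\bm L_\chi\bm P_{I_m}$. For $t\in I_m$, column $t$ of $\bm V$ is column $j$ of $\bm O$, shifted by $t-j\in[0,P-m]$. So all three matrices are supported in $[0,n]^2$. For $s\in[0,n]$ and $t\in I_m$ we have $(\bm\Delta\bm V)_{st}=(\tilde{\bm\Delta}\bm O)_{s-t+j,j}=\chi(s-t)$. That is, $\bm\Delta\bm V=\bm Q$.

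\emph{Step 2: one pair of scales.}
Let primes denote the same objects at a scale $m'$. Expanding $(\bm V'+\bm R')^H\bm F(\bm V+\bm R)$ with the help of \eqref{eq:F} gives
\[
\bm P_{I_{m'}}\bm F\bm P_{I_m}=-\bm P_{I_{m'}}\bm L_\chi\bm P_{I_m}+\bm R'^H\bm F\bm R+\bm R'^H\bm\Delta\bm T^{-1}\bm Q-\bm Q'^H\bm T^{-1}\bm T_*\bm R+\bm Q'^H\bm T^{-1}\bm Q .
\]
Let $\bm G$ be supported in $I_m\times I_{m'}$ and have zero diagonal sums. The first term contributes $-\tr(\bm L_\chi\bm G)=0$ to $\tr(\bm F\bm G)$. The middle factors of the other terms are $\bm F$, $\bm\Delta\bm T^{-1}=\bm I-\bm T_*\bm T^{-1}$, $\bm T^{-1}\bm T_*$ and $\bm T^{-1}$. Each has norm $O(\mu)$ and displacement rank at most $14$. Lemma~\ref{lem:disp} and \eqref{eq:filters} yield
\begin{equation}
|\tr(\bm F\bm G)|\lesssim\mu r\log P\;\frac{\sup|\widehat G|}{\sqrt{mm'}} .
\label{eq:block}
\end{equation}

\emph{Step 3: splitting $\bm E$ into such blocks.}
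Since $\bm E$ has zero diagonal sums, we can define
\begin{equation}
Y_{st}=\sum_{\ell\geq0}E_{s-\ell,t-\ell}=-\sum_{\ell\geq1}E_{s+\ell,t+\ell}.
\label{eq:Y}
\end{equation}
This matrix is supported in $[0,n-1]^2$, and $E_{st}=Y_{st}-Y_{s-1,t-1}$.

Place knots at $-1$ and $n$, and interior knots at $2^j-1$ and $n-2^j$ for all $j\geq0$ with $2^j\leq P/3$. The piecewise linear hat functions of the $O(\log P)$ interior knots sum to one on $[0,n-1]$. Assign to a hat $\eta$ with index $j$ the scale $m=\lfloor2^{j-1}\rfloor+1$, and write $\eta^-(s)=\eta(s-1)$. The two gaps next to its knot have lengths in $[m/2,8m]$. Both $\eta$ and $\eta^-$ are supported in an interval $U_\eta\subseteq I_m$ that lies within distance $O(m)$ of an endpoint of $[0,n]$. Their total variation is $2$, and that of $\eta-\eta^-$ is $O(1/m)$.

For hats $\eta,\zeta$ of scales $m,m'$, let
\begin{align*}
G_{st}&=\eta(s)\zeta(t)Y_{st}-\eta^-(s)\zeta^-(t)Y_{s-1,t-1}\\
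&=\eta^-(s)\zeta^-(t)E_{st}+\bigl((\eta-\eta^-)(s)\,\zeta(t)+\eta^-(s)\,(\zeta-\zeta^-)(t)\bigr)Y_{st}.
\end{align*}
These matrices sum to $\bm E$. Each has zero diagonal sums and is supported in $I_m\times I_{m'}$.

Take intervals $I\subseteq U_\eta$ and $I'\subseteq U_\zeta$. The Fourier transform of $\bm P_I\bm E\bm P_{I'}$ is $O(\sqrt{mm'}\|\bm E\|_\cA)$. On $I\times I'$, one of the two sums in \eqref{eq:Y} has only $O(\min(m,m'))$ nonzero terms. Hence the transform of $\bm P_I\bm Y\bm P_{I'}$ is $O(\min(m,m')\sqrt{mm'}\|\bm E\|_\cA)$. A function supported in an interval is a combination of indicators of subintervals, with coefficients whose absolute sum is at most its total variation. The second expression for $G_{st}$ therefore gives $\sup|\widehat G|\lesssim\sqrt{mm'}\|\bm E\|_\cA$. Summing \eqref{eq:block} over the $O(\log^2P)$ pairs of hats proves the lemma.\hfill$\square$

\section{Proof of Lemma~\ref{lem:root}}\label{app:root}

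We obtain $\bm T_*$ as the limit of a scoring iteration started at $\bm C_\gamma$. The iteration is only a device for the proof.

Take $\cV$ and $\Pi$ from Lemma~\ref{lem:proj}, with $\bm T=\bm C_\gamma$. Let $\bm X$ be the data matrix multiplied by $M^{-1/2}\bm C_\gamma^{-1/2}$. In this appendix, $\bm x_m$ denotes its $m$-th column. Put
\[
\bm H=\gamma\bm C_\gamma^{-1},\qquad\bm\Sigma=\E\bm X\bm X^H=\bm I-\bm H,\qquad\bm W=\bm X\bm X^H-\bm\Sigma .
\]
For $\bm\Gamma\in\cV$ with $\|\bm\Gamma\|_2\leq1/2$, define $\bm A=(\bm I+\bm\Gamma)^{-1}$, $\bm Y=\bm A\bm X$ and $\bm U=\bm Y-\bm X$. Denote the columns of the last two by $\bm y_m$ and $\bm u_m$. Let
\[
\bm R=\bm Y\bm Y^H+\bm A\bm H\bm A-\bm A=\bm A(\bm W-\bm\Gamma)\bm A,\qquad\Psi(\bm\Gamma,\bm X)=\bm\Gamma+\Pi\bm R .
\]
At $\bm T=\bm C_\gamma^{1/2}(\bm I+\bm\Gamma)\bm C_\gamma^{1/2}$ we have $\bm E(\bm T)=-\bm C_\gamma^{-1/2}\bm R\bm C_\gamma^{-1/2}$. Fixed points of $\Psi(\cdot,\bm X)$ thus give stationary points.

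Set $\rho=c_2\kappa L/\sqrt M$ and $\tau=c_3\rho\sqrt{L/M}$, for absolute constants $c_2,c_3\geq1$ chosen before $c_0$. Implied constants in Steps~1--4 do not depend on $c_2,c_3$. Here $o(1)$ denotes a quantity that can be made uniformly as small as desired by increasing $c_0$.

We use Gaussian concentration \cite{vershynin} in the following form. If $f$ is $\lambda$-Lipschitz in the Frobenius norm on a set $\cG$ of probability at least $1/2$, then
\begin{equation}
\Pr\bigl(|f(\bm X)-\E[f\mid\cG]|>t\lambda/\sqrt M\ \big|\ \cG\bigr)\lesssim e^{-ct^2},
\label{eq:conc}
\end{equation}
with an absolute $c>0$. This follows by extending the real and imaginary parts of $f$ to Lipschitz functions on the whole space. If $\cG$ is symmetric and $f$ is odd under $\bm X\mapsto-\bm X$, the conditional mean is zero.

\emph{Step 1: a good event for the data.}
Let $\cQ$ consist of the vectors $\kappa^{-1/2}\bm C_\gamma^{-1/2}\bm w$, where $\bm w\in\cA$ has its frequency in $\Omega$. There are at most $8P^3$ of them, each of norm at most $1$. Define
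\[
\|\bm y\|_\cQ=\max_{\bm q\in\cQ}|\bm q^H\bm y|,\qquad\|\bm Y\|_\star=\max\{\|\bm B\bm Y\|_F:\bm B\in\cV,\ \|\bm B\|_F\leq1\},
\]
where the second definition applies to vectors as well. By Lemma~\ref{lem:dyadic} and \eqref{eq:grid}, $\|\bm y\|_\star\lesssim\kappa\sqrt L\|\bm y\|_\cQ$. In particular,
\begin{equation}
\|\bm y\|_\cQ\leq2\tau\quad\Longrightarrow\quad\|\bm y\|_\star\leq o(1)/\sqrt M\leq\rho .
\label{eq:star}
\end{equation}
Let $\cG_0$ be the symmetric event on which $|\bm q^H\bm x_m|$ and $|\bm q^H\bm W\bm q'|$ are at most a large absolute constant times $\sqrt{L/M}$, for all $m$ and all $\bm q,\bm q'\in\cQ$. By Gaussian and Bernstein tail bounds \cite{vershynin}, it has probability at least $1-e^{-4L}$. On $\cG_0$ we have $\|\bm x_m\|_\star\leq\rho$ if $c_2$ is large. For $\bm B,\bm B'\in\cV$ of unit Frobenius norm, Lemma~\ref{lem:dyadic} also gives
\begin{equation}
|\tr(\bm B\bm B'\bm W)|\lesssim\kappa^2L^{5/2}/\sqrt M=o(1),\qquad\text{and hence}\qquad\|\bm X\|_\star^2\leq1+o(1).
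\label{eq:rip}
\end{equation}
For $j\in\{1,2\}$, call $(\bm\Gamma,\bm X)$ \emph{$j$-admissible} if $\bm X\in\cG_0$, $\|\bm\Gamma\|_2\leq j\rho$ and $\max_m\|\bm u_m\|_\cQ\leq j\tau$. By \eqref{eq:star}, admissible pairs satisfy
\begin{equation}
\|\bm U\|_\star=o(1),\qquad\|\bm Y\|_\star\leq2,\qquad\|\bm y_m\|_\star\leq2\rho .
\label{eq:adm}
\end{equation}

\emph{Step 2: the iteration is stable on admissible pairs.}
Take two $2$-admissible pairs, and write $\dd\bm\Gamma=\bm\Gamma-\bm\Gamma'$ and so on for the finite differences. We claim that
\begin{equation}
\|\dd\Psi\|_F\leq\tfrac12\|\dd\bm\Gamma\|_F+O\Bigl(\min\Bigl\{\|\dd\bm X\|_F,\ \rho\sum_m\|\dd\bm x_m\|\Bigr\}\Bigr).
\label{eq:stab}
\end{equation}
Let $\bm B\in\cV$ have unit Frobenius norm. Since $\dd\bm Y=\dd\bm X+\dd\bm U=\bm A\,\dd\bm X-\bm A\,\dd\bm\Gamma\,\bm Y'$,
\begin{align*}
\langle\bm B,\dd(\bm Y\bm Y^H)\rangle&=\langle\bm B(2\bm Y'+\dd\bm U),\dd\bm Y\rangle+\langle\bm B\,\dd\bm Y,\dd\bm X\rangle\\
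&=-\langle\bm B(2\bm Y'+\dd\bm U),\bm A\,\dd\bm\Gamma\,\bm Y'\rangle+\langle\bm N,\dd\bm X\rangle,
\end{align*}
where $\bm N=\bm A\bm B(2\bm Y'+\dd\bm U)+\bm B\,\dd\bm Y$. By \eqref{eq:adm}, $\|\bm N\|_F\lesssim1$ and the columns of $\bm N$ have norm $O(\rho)$. This accounts for the last term of \eqref{eq:stab}.

The remaining terms are computed up to errors $o(1)\|\dd\bm\Gamma\|_F$. By \eqref{eq:adm} and $\|\bm A-\bm I\|_2=o(1)$, the first term above is $-2\langle\bm B\bm X',\dd\bm\Gamma\,\bm X'\rangle$. By \eqref{eq:rip}, this is $-2\re\tr(\bm B\,\dd\bm\Gamma\,\bm\Sigma)$. Since $\dd\bm A=-\bm A\,\dd\bm\Gamma\,\bm A'$, the quantity $\langle\bm B,\dd(\bm A\bm H\bm A-\bm A)\rangle$ is $-2\re\tr(\bm B\,\dd\bm\Gamma\,\bm H)+\langle\bm B,\dd\bm\Gamma\rangle$. As $\bm\Sigma+\bm H=\bm I$, these add up to $-\langle\bm B,\dd\bm\Gamma\rangle$, which cancels the term $\dd\bm\Gamma$ in $\dd\Psi$. This proves \eqref{eq:stab}.

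Now let $\bm\Gamma_0=\bm0$. On $\cG_k$, put $\bm\Gamma_{k+1}=\Psi(\bm\Gamma_k,\bm X)$, and let $\cG_{k+1}\subseteq\cG_k$ be the set where $(\bm\Gamma_{k+1},\bm X)$ is $1$-admissible. These sets are symmetric and the iterates are even in $\bm X$. By \eqref{eq:stab} and induction,
\begin{equation}
\|\dd\bm\Gamma_j\|_F\lesssim\min\Bigl\{\|\dd\bm X\|_F,\ \rho\sum_m\|\dd\bm x_m\|\Bigr\}\qquad(\bm X,\bm X'\in\cG_k,\ j\leq k+1),
\label{eq:lip}
\end{equation}
with a constant independent of $k$. Let $p_k=\Pr(\bm X\notin\cG_k)$ and $k_0=\lceil\log_2(2\sqrt{PM})\rceil$. Steps~3 and~4 prove by induction that $p_k\leq(k+1)e^{-4L}$ for $k\leq k_0$. Assume this for some $k<k_0$. Since $k_0+1\leq PM$, we have $p_k\leq(PM)^{-3}$.

\emph{Step 3: the next iterate is small in spectral norm.}
Evaluate $\bm A,\bm Y,\bm U$ at $\bm\Gamma_k$. Put $\bm D=\bm A-\bm I$ on $\cG_k$ and $\bm D=\bm0$ elsewhere. On $\cG_k$,
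\begin{equation}
\bm\Gamma_{k+1}=\Pi\bigl(\bm W+\bm D\bm W+\bm W\bm D+\bm U\bm U^H+\bm\Theta\bigr),\qquad\bm\Theta=\bm\Gamma_k-\bm A\bm\Gamma_k\bm A-\bm D\bm\Sigma\bm D,
\label{eq:next}
\end{equation}
and $\|\bm\Theta\|_2\lesssim\rho^2$. We show that the conditional mean of the argument of $\Pi$ has spectral norm $O(\rho^2)$. Fix any unit vector $\bm q$.

First, $\E\bm W=\bm0$, so $|\E[\bm q^H\bm W\bm q\mid\cG_k]|\lesssim\sqrt{p_k}\leq\rho^2$.

Second, $\bm u_m$ is odd in $\bm X$, and $\dd\bm u_m=\bm D\,\dd\bm x_m-\bm A\,\dd\bm\Gamma_k\,\bm y_m'$. By \eqref{eq:adm} and \eqref{eq:lip}, it is $O(\rho)$-Lipschitz on $\cG_k$. Then \eqref{eq:conc} gives $\sum_m\E[|\bm q^H\bm u_m|^2\mid\cG_k]\lesssim\rho^2$.

Third, write $\bm W\bm q=\sum_m\bm z_m$, with $\bm z_m=\bm x_m\bm x_m^H\bm q-\bm\Sigma\bm q/M$. These vectors vanish if $\bm\Sigma\bm q=\bm0$. Otherwise, let $\xi_m$ be $\bm q^H\bm x_m$ normalized to unit variance. Then $\bm x_m=\xi_m\bm b+\bm x_m^\perp$, where $\bm b$ is deterministic, $\|\bm b\|\leq M^{-1/2}$, and $\bm x_m^\perp$ is independent of $\xi_m$. Obtain $\bm X'$ from $\bm X$ by replacing $\xi_m$ with an independent copy $\xi_m'$. Since $\E[\bm z_m\mid\bm X']=\bm0$,
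\[
\E[\bm q^H\bm D\bm z_m]=\E[\bm q^H(\bm D-\bm D')\bm z_m].
\]
If both $\bm X$ and $\bm X'$ lie in $\cG_k$, then $\bm D-\bm D'=-\bm A'\,\dd\bm\Gamma_k\,\bm A$. Using $\bm A\bm x_m=\bm y_m$, \eqref{eq:adm} and the second bound in \eqref{eq:lip}, we get
\[
\|(\bm D-\bm D')\bm z_m\|\lesssim\frac{\rho|\xi_m-\xi_m'|}{\sqrt M}\Bigl(\frac{\rho|\xi_m|}{\sqrt M}+\frac1M\Bigr).
\]
The right side has mean $O(\rho^2/M)$. The complementary event has probability at most $2p_k$, and $\E\|\bm z_m\|^2\lesssim P/M^2$. It therefore contributes $O(\sqrt{Pp_k}/M)=O(\rho^2/M)$. Summing over $m$ gives $|\E[\bm q^H\bm D\bm W\bm q\mid\cG_k]|\lesssim\rho^2$.

Lemma~\ref{lem:proj} and \eqref{eq:next} now imply
\[
\|\E[\bm\Gamma_{k+1}\mid\cG_k]\|_2\lesssim\kappa^3L^{3/2}\rho^2=o(1)\rho .
\]
For the fluctuation, write $\bm\Gamma_{k+1}-\E[\bm\Gamma_{k+1}\mid\cG_k]=\bm C_\gamma^{-1/2}\bm\Delta\bm C_\gamma^{-1/2}$, with $\bm\Delta=(d_{s-t})$. A Toeplitz matrix has norm at most the supremum of its symbol. By \eqref{eq:grid}, the fluctuation has norm at most $2\kappa\max_{\omega\in\Omega}|\sum_\ell d_\ell e^{i\ell\omega}|$. Each of these sums is a linear functional of $\bm\Delta$ with norm at most $(\sum_{|\ell|<P}(P-|\ell|)^{-1})^{1/2}\lesssim\sqrt L$. By \eqref{eq:lip}, \eqref{eq:conc} and a union bound, the fluctuation is $O(\kappa L/\sqrt M)$ outside an event of probability $e^{-4L}/2$. For $c_2$ large, the symmetric set $\cG'=\cG_k\cap\{\|\bm\Gamma_{k+1}\|_2\leq\rho\}$ thus satisfies $\Pr(\cG_k\setminus\cG')\leq e^{-4L}/2$.

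\emph{Step 4: the next iterate is admissible.}
At $\bm\Gamma_{k+1}$, the vector $\bm u_m$ is the unique solution of $\bm u=-\bm\Gamma_{k+1}(\bm x_m+\bm u)$. We compare it with a truncated version. Let $\pi_\tau$ be the Euclidean projection onto the symmetric convex set $\{\|\bm y\|_\cQ\leq\tau\}$. For $\bm X\in\cG'$, the contraction principle gives a unique solution of
\[
\bm f_m=-\bm\Gamma_{k+1}\bigl(\bm x_m+\pi_\tau(\bm f_m)\bigr),
\]
and this solution is odd in $\bm X$. By \eqref{eq:star}, $\|\bm x_m+\pi_\tau(\bm f_m)\|_\star\leq2\rho$. Hence, for two points of $\cG'$,
\[
\|\dd\bm f_m\|\leq\rho\|\dd\bm x_m\|+\rho\|\dd\bm f_m\|+2\rho\|\dd\bm\Gamma_{k+1}\|_F .
\]
So $\bm f_m$ is $O(\rho)$-Lipschitz on $\cG'$. For $c_3$ large, \eqref{eq:conc} and a union bound give $\max_m\|\bm f_m\|_\cQ\leq\tau$ outside an event of probability $e^{-4L}/2$. The truncation is then inactive, so $\bm u_m=\bm f_m$ and $\bm X\in\cG_{k+1}$. This completes the induction, and $p_{k_0}\leq\delta$.

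\emph{Step 5: passing to the limit.}
Fix $\bm X\in\cG_{k_0}$. As long as the iterates are $2$-admissible, \eqref{eq:stab} gives $\|\bm\Gamma_{j+1}-\bm\Gamma_j\|_F\leq2^{-j}\|\bm\Gamma_1\|_F\leq2^{-j}\sqrt P\rho$. If $k>k_0$ and all earlier iterates are $2$-admissible, it follows that
\[
\|\bm\Gamma_k-\bm\Gamma_{k_0}\|_F\leq\rho/\sqrt M\leq\min(\rho,\tau).
\]
Between these two iterates, $\bm u_m$ changes by $-(\bm I+\bm\Gamma_k)^{-1}(\bm\Gamma_k-\bm\Gamma_{k_0})\bm y_m$, with $\bm y_m$ evaluated at $\bm\Gamma_{k_0}$. This vector has norm at most $4\rho\tau\leq\tau$. Thus $\bm\Gamma_k$ is $2$-admissible as well. The iterates therefore converge to a $2$-admissible fixed point $\bm\Gamma_*$, and we set $\bm T_*=\bm C_\gamma^{1/2}(\bm I+\bm\Gamma_*)\bm C_\gamma^{1/2}$.

The first bound of the lemma is $\|\bm\Gamma_*\|_2\leq2\rho$. For the second, write
\[
\bm R=\bm W+\bm U\bm X^H+\bm X\bm U^H+\bm U\bm U^H+(\bm\Sigma+\bm A\bm H\bm A-\bm A).
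\]
The last term has spectral norm $O(\rho)$. For $\bm q\in\cQ$ we have $\|\bm q^H\bm X\|^2\leq2$ and $\|\bm q^H\bm U\|\leq2\sqrt M\tau\lesssim\rho\sqrt L\leq1$. Hence $|\bm q^H\bm R\bm q'|\lesssim\rho\sqrt L$ for all $\bm q,\bm q'\in\cQ$. By \eqref{eq:grid}, $\|\bm E(\bm T_*)\|_\cA\lesssim\kappa\rho\sqrt L\lesssim\kappa^2L^{3/2}/\sqrt M$.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{stoica} P. Stoica and R. Moses, \emph{Spectral Analysis of Signals}. Prentice Hall, 2005.
\bibitem{burg} J. P. Burg, D. G. Luenberger, and D. L. Wenger, ``Estimation of structured covariance matrices,'' \emph{Proc. IEEE}, vol.~70, 1982.
\bibitem{cai} T. T. Cai, Z. Ren, and H. H. Zhou, ``Optimal rates of convergence for estimating Toeplitz covariance matrices,'' \emph{Probab. Theory Related Fields}, vol.~156, 2013.
\bibitem{eldar} Y. C. Eldar, J. Li, C. Musco, and C. Musco, ``Sample efficient Toeplitz covariance estimation,'' arXiv:1905.05643, 2019.
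\bibitem{atom} A. Aubry, P. Babu, A. De Maio, and R. Jyothi, ``New methods for MLE of Toeplitz structured covariance matrices with applications to RADAR problems,'' arXiv:2110.12176, 2021.
\bibitem{fuhrmann} D. R. Fuhrmann and M. I. Miller, ``On the existence of positive-definite maximum-likelihood estimates of structured covariance matrices,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, 1988.
\bibitem{zwiernik} P. Zwiernik, C. Uhler, and D. Richards, ``Maximum likelihood estimation for linear Gaussian covariance models,'' \emph{J. Roy. Statist. Soc. B}, vol.~79, 2017.
\bibitem{busbib} D. Busbib and A. Wiesel, ``The optimization landscape of Carath\'eodory decomposition of Toeplitz covariances,'' arXiv:2511.01605.
\bibitem{harchaoui} Z. Harchaoui, A. Juditsky, A. Nemirovski, and D. Ostrovskii, ``Adaptive denoising of signals with local shift-invariant structure,'' arXiv:1806.04028, 2018.
\bibitem{ostrovskii} D. M. Ostrovskii, ``Near-optimal and tractable estimation under shift-invariance,'' arXiv:2411.03383, 2024.
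\bibitem{gko} I. Gohberg, T. Kailath, and V. Olshevsky, ``Fast Gaussian elimination with partial pivoting for matrices with displacement structure,'' \emph{Math. Comp.}, vol.~64, 1995.
\bibitem{heins} M. Heins, ``On a class of conformal metrics,'' \emph{Nagoya Math. J.}, vol.~21, pp.~1--60, 1962.
\bibitem{kraus} D. Kraus and O. Roth, ``Critical points of inner functions, nonlinear partial differential equations, and an extension of Liouville's theorem,'' \emph{J. London Math. Soc.}, vol.~77, pp.~183--202, 2008.
\bibitem{ma} C. Ma, K. Wang, Y. Chi, and Y. Chen, ``Implicit regularization in nonconvex statistical estimation: Gradient descent converges linearly for phase retrieval, matrix completion, and blind deconvolution,'' \emph{Found. Comput. Math.}, vol.~20, 2020.
\bibitem{carlson} B. D. Carlson, ``Covariance matrix estimation errors and diagonal loading in adaptive arrays,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol.~24, 1988.
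\bibitem{nitzberg} R. Nitzberg, ``Application of maximum likelihood estimation of persymmetric covariance matrices to adaptive processing,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol.~16, 1980.
\bibitem{davidson} K. R. Davidson and S. J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1. North-Holland, 2001.
\bibitem{simon} B. Simon, \emph{Orthogonal Polynomials on the Unit Circle, Part 1: Classical Theory}. Amer. Math. Soc., 2005.
\bibitem{vershynin} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\end{thebibliography}

\end{document}
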